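\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathcal{F}}

\title{The Price of Subcubes for Computing Marginals\\ in One Round of MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual way to compute data-cube marginals in one round of MapReduce gives each reducer a subcube. Afrati, Sharma, Ullman, and Ullman left open whether this is best when the dimensions have different extents. Working in their model, we compare subcubes with reducers of any shape, for all extents and all feasible reducer sizes. For the set of all $k^{\mathrm{th}}$-order marginals, we give a formula that bounds the replication rate of every algorithm from below and that subcubes attain to within a factor $O(k^3\log 2k)$. For an arbitrary workload, any algorithm with replication rate $r$ yields a fractional cover by subcubes, at most six times the reducer size, of cost $3r^6$. At the same reducer size, there is a fractional cover of cost $O(k\kappa r)$, where $k$ is the largest order and $\kappa$ is the largest product of $d_i/(d_i-1)$ over the extents $d_i$ aggregated by one marginal. For equal extents, the factor $\kappa$ is necessary in the worst case, up to a polynomial in $k$. On binary cubes, there are workloads for which subcubes lose a fixed power of the size of the cube.
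\end{abstract}

\section{Background}
\label{background-sect}

\subsection{Marginals and Workloads}

A data cube \cite{GBLP96} has a set $V=\{1,\ldots,n\}$ of dimensions. Dimension $i$ has {\em extent} $d_i\ge2$ and takes the values $0,1,\ldots,d_i-1$. For $S\subseteq V$, write $d_S=\prod_{i\in S}d_i$, so the cube has $N=d_V$ points. An {\em $S$-marginal} aggregates the $d_S$ points that have given values in all dimensions outside $S$. We identify the marginal with this set of points and call $|S|$ its {\em order}.

A {\em workload} is a nonempty family $\F$ of subsets of $V$. It asks for every $S$-marginal with $S\in\F$. In SQL terms, each $S\in\F$ is a query that groups by the dimensions outside $S$. The {\em full workload of order $k$} consists of all $k$-subsets of $V$.

\subsection{Mapping Schemas}

We use the one-round model of \cite{ADSU13,ASUU15} throughout. A {\em mapping schema} with {\em reducer size} $q$ is a list of nonempty sets of points, called {\em reducers}, each of size at most $q$, such that every requested marginal lies within one reducer. In particular, there is no partial aggregation at the mappers. The {\em replication rate} of the schema is $\sum_R|R|/N$, and $r(q)$ denotes the least replication rate of any schema for the given cube and workload. We always assume $q\ge d_S$ for all $S\in\F$, since otherwise no schema exists.

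For a set $R$ of points, let $R_S$ be the union of the $S$-marginals contained in $R$. Every schema satisfies
\begin{equation}
\label{schema-eq}
\sum_R|R_S|\ge N\qquad\text{for each }S\in\F.
\end{equation}

\subsection{Handles}

Following \cite{ASUU15}, a {\em handle} is a set $T\subseteq V$ with $d_T\le q$, and it {\em covers} each $S\subseteq T$. Using the $T$-marginals as reducers costs one copy of the cube and computes every $S$-marginal with $S\subseteq T$. Let $C(q)$ be the least number of handles that cover all members of $\F$.

No schema whose reducers are Cartesian products does better than $C(q)$. Indeed, fix a point, and for each reducer containing it, take the set of dimensions in which that reducer has all values. These sets are handles, and they cover $\F$. Thus $C(q)$ is the cost of the best algorithm that partitions the dimensions separately, whether by hashing or by ranges.

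A {\em fractional cover} assigns numbers $\lambda_T\ge0$ to the handles so that $\sum_{T\supseteq S}\lambda_T\ge1$ for each $S\in\F$. Let $C^*(q)$ be the least value of its {\em cost} $\sum_T\lambda_T$. If no handle covers more than $\Delta$ members of $\F$, Lov\'asz's bound for the greedy algorithm \cite{Lov75} gives the second inequality in
\begin{equation}
\label{greedy-eq}
r(q)\le C(q)\le(1+\ln\Delta)\,C^*(q).
\end{equation}
Our question is how far $r(q)$ can fall below $C(q)$ and $C^*(q)$.

\subsection{Summary of Results}

Let $w_i=\log d_i$ and $W=\log q$, where $\log$ has base 2. For the full workload of order $k\ge1$, define
\begin{equation}
\label{psi-eq}
\Psi_k(V,W)=\sum_{(i_1,\ldots,i_k)}\frac{w_{i_1}}{W}\cdot\frac{w_{i_2}}{W-w_{i_1}}\cdots\frac{w_{i_k}}{W-w_{i_1}-\cdots-w_{i_{k-1}}},
\end{equation}
where the sum is over sequences of $k$ distinct members of $V$. For any workload, define
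$$\kappa_S=\prod_{i\in S}\frac{d_i}{d_i-1},\qquad\kappa=\max_{S\in\F}\kappa_S.$$
We prove the following.

\begin{enumerate}
\item For the full workload of order $k$, any extents, and any feasible $q\le N$ (Theorem~\ref{full-th}),
$$\Psi_k(V,W)\le r(q)\le C(q)\le O(k^3\log2k)\,\Psi_k(V,W).$$
\item For every cube and workload, $C^*(6q)\le3\,r(q)^6$ (Corollary~\ref{poly-corr}). The constants do not depend on the number of dimensions, the extents, or the orders.
\item For every cube and workload, and every $L>1$, we have $C^*(Lq)\le(1-1/L)^{-2}\kappa\,r(q)$. If all orders are at most $k$, then $C^*(q)\le4(k+1)\kappa\,r(q)$ (Corollary~\ref{linear-corr}).
\item For every common extent $d$ and every $k\ge2$, some workload of order $k$ requires the factor $\kappa$ in (3), up to a polynomial in $k$. For each fixed $c$, there are workloads on binary cubes, and sizes $q$, with $C^*(q^c)\ge N^{\Omega(1)}r(q)$ (Theorem~\ref{sep-th}).
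\end{enumerate}

Items (2) and (3) concern fractional covers. By Equation~\ref{greedy-eq}, they give algorithms at a further factor of at most $1+\ln|\F|$.

\section{Related Work}

Our starting point is the paper of Afrati, Sharma, Ullman, and Ullman \cite{ASUU15}. For the full workload with all extents equal to $d$, it constructs covers by handles and gives the bound $r(q)\ge\binom nk/\binom{\log_dq}{k}$, with one step argued informally. For different extents it offers constructions but no lower bound. Its conclusion explains the obstacle: a reducer can hold many cheap marginals or a few expensive ones, so counting the marginals at a reducer gives an unrealistic bound. We know of no later work that resolves this question.

The number of faces of a cube contained in a set of given size is studied by Bollob\'as and Radcliffe \cite{BR90}. Our Lemma~\ref{han-lemma} is the standard entropy proof of edge isoperimetry \cite[Section~4.4]{BLM13}, which Diskin and Samotij \cite{DS24} extend to products of different graphs.

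Afrati, Dolev, Korach, Sharma, and Ullman \cite{ADKSU16} study how to cover all pairs of weighted items by bins, which is the problem of choosing handles for $k=2$. The sum $W\Psi_2$ appears in the proof of their Theorem~4.1, and we borrow their device of packing small items together. In our setting, their lower bound applies only to covers by handles.

Reducers that are not subcubes have been used for similarity joins. The partition in Example~\ref{slab-ex} comes from \cite{ADSU13}. Beame and Rashtchian \cite{BR17} use random translates of Hamming balls, and Section~\ref{sep-sect} uses their method. In those problems an output needs only two points. Here each output needs an entire subcube, and yet other shapes can still be far better.

\section{Choosing Handles for Dimensions of Different Sizes}
\label{upper-sect}

In this section the $w_i$ may be any positive {\em weights}. We write $w(T)=\sum_{i\in T}w_i$, and a handle is a set of weight at most $W$. Call an instance $(V,W,k)$ {\em valid} if $|V|\ge k$ and every $k$-subset of $V$ is a handle. Let $C_k(V,W)$ and $C^*_k(V,W)$ be the least costs of a cover and of a fractional cover of all the $k$-subsets.

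\subsection{Properties of the Formula}

For a valid instance, all denominators in Equation~\ref{psi-eq} are positive. Set $\Psi_0=1$. If $(V,W,k)$ is valid and $k\ge1$, then so is $(V-i,W-w_i,k-1)$ for each $i\in V$. Grouping the sequences by their first element, or by their set of elements, gives
\begin{align}
\Psi_k(V,W)&=\sum_{i\in V}\frac{w_i}{W}\,\Psi_{k-1}(V-i,W-w_i),\label{rec-eq}\\
\Psi_k(V,W)&=\sum_{S\subseteq V,\ |S|=k}\Psi_k(S,W).\label{price-eq}
\end{align}
We think of $\Psi_k(S,W)$ as the price of $S$. By Equation~\ref{rec-eq} and induction, a handle $T$ of weight exactly $W$, with $|T|\ge k$, has $\Psi_k(T,W)=1$. So all such handles cover the same total price, whatever mixture of large and small dimensions they contain.

\begin{lemma}
\label{mono-lemma}
Let $(V,W,k)$ be valid, with $k\ge1$ and $w(V)\ge W$. Then
\begin{itemize}
\item[(a)] $\Psi_k(V,W)\ge(w(V)/W)^k\ge1$, and
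\item[(b)] $\Psi_k(V,W)\ge\Psi_{k-1}(V-h,W-w_h)$ for every $h\in V$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $k$.

\noindent{\small BASIS}: For $k=1$, both parts follow from $\Psi_1(V,W)=w(V)/W$.

\noindent{\small INDUCTION}: Part (a) follows from Equation~\ref{rec-eq}, because $(w(V)-w_i)/(W-w_i)\ge w(V)/W$. For (b), write $\Phi=\Psi_{k-1}(V-h,W-w_h)$. Apply the inductive hypothesis to the terms of Equation~\ref{rec-eq} with $i\ne h$, and then use that equation again:
$$W\,\Psi_k(V,W)\ge w_h\Phi+\sum_{i\ne h}w_i\,\Psi_{k-2}(V-h-i,\,W-w_h-w_i)=w_h\Phi+(W-w_h)\Phi.$$
The right side is $W\Phi$.
\end{proof}

\subsection{A Recursion for Fractional Covers}

The following recursion deletes dimensions symmetrically until one more deletion could leave a handle. It then treats the heaviest dimension separately.

\begin{theorem}
\label{frac-th}
If $(V,W,k)$ is valid and $w(V)\ge W$, then $C^*_k(V,W)\le(k+1)\Psi_k(V,W)$.
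\end{theorem}

\begin{proof}
We use induction on $|V|$.

\noindent{\small BASIS}: If $k=0$ or $w(V)=W$, one handle suffices, and $\Psi_k(V,W)\ge1$.

\noindent{\small INDUCTION}: Otherwise $w(V)>W$, so $|V|>k\ge1$. Let $h$ be a heaviest dimension.

\smallskip
\noindent Case 1: $w(V-h)>W$. Then the inductive hypothesis applies to $(V-i,W,k)$ for every $i$. Each $k$-set lies in exactly $|V|-k$ of the sets $V-i$. Adding their fractional covers and scaling, we get
$$C^*_k(V,W)\le\frac{k+1}{|V|-k}\sum_{i\in V}\Psi_k(V-i,W)=(k+1)\Psi_k(V,W),$$
where the equality comes from Equation~\ref{price-eq}.

\smallskip
\noindent Case 2: $w(V-h)\le W$. The one handle $V-h$ covers the $k$-sets that omit $h$. For the others, take a fractional cover for $(V-h,W-w_h,k-1)$ and add $h$ to each of its handles. By the inductive hypothesis and Lemma~\ref{mono-lemma}, the total cost is at most
$1+k\Psi_{k-1}(V-h,W-w_h)\le(k+1)\Psi_k(V,W)$.
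\end{proof}

The factor $k+1$ cannot be lowered. If all weights are 1, $n>k$, and $W$ approaches $k+1$ from below, then $C^*_k=\binom nk$ while $\Psi_k$ approaches $\binom nk/(k+1)$.

\subsection{From Fractional Covers to Covers}

Equation~\ref{greedy-eq} loses a factor that depends on how many dimensions fit in a handle. We remove this dependence by bundling light dimensions. Put
$$\gamma_k=2(k+1)\bigl(1+k\ln(4k^3+1)\bigr).$$

\begin{lemma}
\label{bundle-lemma}
Let $(V,W,j)$ be valid, with $1\le j\le k$. If every $(j-1)$-subset of $V$ has weight at most $W-W/k$, then $C_j(V,W)\le\gamma_k\max\{1,\Psi_j(V,W)\}$.
\end{lemma}

\begin{proof}
We may assume $w(V)>W$. Let $\tau=W/(4k^3)$. Partition $V$ into {\em groups} as follows. Each dimension of weight at least $\tau$ is a group by itself. The others are packed greedily into {\em bundles} of weight less than $2\tau$, all but at most one of which weigh at least $\tau$. Let $V'$ be the set of groups, with their weights.

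Any $j$ or fewer groups weigh at most $W$ together. If none is a bundle, this follows from validity. Otherwise the groups that are not bundles weigh at most $W-W/k$, and the bundles weigh at most $2k\tau\le W/k$. As $w(V')>W$, there are more than $j$ groups, and $(V',W,j)$ is valid.

In Equation~\ref{psi-eq} for $V'$, expand each numerator as the sum of the weights of the group's members. The resulting terms correspond to distinct sequences of members of $V$. Each denominator belonging to such a sequence in $\Psi_j(V,W)$ is at least $W/k$. Replacing members by their groups lowers it by at most $2k\tau=W/(2k^2)$. Therefore
$$\Psi_j(V',W)\le\Bigl(1-\frac1{2k}\Bigr)^{-k}\Psi_j(V,W)\le2\Psi_j(V,W).$$
A handle for $V'$ has at most $4k^3+1$ groups, so it covers at most $(4k^3+1)^k$ sets of $j$ groups. Theorem~\ref{frac-th} and Lov\'asz's bound give $C_j(V',W)\le\gamma_k\Psi_j(V,W)$. Since a $j$-subset of $V$ meets at most $j$ groups, a cover for $V'$ yields a cover for $V$.
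\end{proof}

\begin{theorem}
\label{cover-th}
If $(V,W,k)$ is valid, $k\ge1$, and $w(V)\ge W$, then $C_k(V,W)\le(1+k\gamma_k)\Psi_k(V,W)$.
\end{theorem}

\begin{proof}
Number the dimensions so that $w_1\ge\cdots\ge w_n$. One handle covers $\{1,\ldots,k\}$, and if $n=k$ we are done. Every other $k$-set contains $1,\ldots,t$ but not $t+1$, for some $0\le t<k$. For a given $t$, covering these sets amounts to solving the valid instance
$$\bigl(\{t+2,\ldots,n\},\;W_t,\;k-t\bigr),\qquad W_t=W-w_1-\cdots-w_t.$$
Its heaviest $(k-t-1)$-subset has weight $s=w_{t+2}+\cdots+w_k$. Validity of the original instance gives $w_{t+1}\le W_t-s$. Hence $s\le(k-1)w_{t+1}\le(k-1)(W_t-s)$; that is, $s\le W_t-W_t/k$. So Lemma~\ref{bundle-lemma} applies. By Equation~\ref{price-eq} and $t$ uses of Lemma~\ref{mono-lemma}(b),
$$\Psi_{k-t}(\{t+2,\ldots,n\},W_t)\le\Psi_{k-t}(\{t+1,\ldots,n\},W_t)\le\Psi_k(V,W).$$
As $\Psi_k(V,W)\ge1$, each of the $k$ values of $t$ needs at most $\gamma_k\Psi_k(V,W)$ handles.
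\end{proof}

\section{A Lower Bound for Reducers of Any Shape}
\label{lower-sect}

We return to the cube, with $w_i=\log d_i$. We shall show that no reducer, whatever its shape, covers more price per input than a handle of weight exactly $W$.

\subsection{A Weighted Isoperimetric Inequality}

\begin{lemma}
\label{han-lemma}
Every nonempty set $R$ of points satisfies $\sum_iw_i|R_{\{i\}}|\le|R|\log|R|$.
\end{lemma}

\begin{proof}
Let $Z$ be uniform on $R$, and let $Z_{-i}$ be its coordinates other than the $i$th. With probability $|R_{\{i\}}|/|R|$, the line determined by $Z_{-i}$ lies in $R$, and on such a line $Z_i$ is uniform over $d_i$ values. Since conditioning does not increase entropy,
$$\log|R|=\sum_iH(Z_i\mid Z_1,\ldots,Z_{i-1})\ge\sum_iH(Z_i\mid Z_{-i})\ge\sum_iw_i\frac{|R_{\{i\}}|}{|R|},$$
which is the claim.
\end{proof}

\begin{theorem}
\label{isoper-th}
If $(V,W,k)$ is valid and $|R|\le2^W$, then
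$$\sum_{|S|=k}\Psi_k(S,W)\,|R_S|\le|R|.$$
\end{theorem}

\begin{proof}
We may assume $R$ is nonempty, and we use induction on $k$.

\noindent{\small BASIS}: For $k=0$, we have $R_\emptyset=R$.

\noindent{\small INDUCTION}: Let $R^i$ be the projection of $R_{\{i\}}$ onto the dimensions $V-i$. Then $|R^i|=|R_{\{i\}}|/d_i\le2^{W-w_i}$, and $|R_S|=d_i|(R^i)_{S-i}|$ whenever $i\in S$. By Equation~\ref{rec-eq} and the inductive hypothesis, the left side of the theorem equals
$$\sum_{i\in V}\frac{w_id_i}{W}\sum_{\substack{U\subseteq V-i\\|U|=k-1}}\Psi_{k-1}(U,W-w_i)\,|(R^i)_U|\;\le\;\sum_{i\in V}\frac{w_i}{W}\,|R_{\{i\}}|.$$
By Lemma~\ref{han-lemma}, the last sum is at most $|R|$.
\end{proof}

\subsection{The Replication Rate of the Full Workload}

\begin{theorem}
\label{full-th}
For the full workload of order $k\ge1$ on any cube, and for $\max_{|S|=k}d_S\le q\le N$,
$$\Psi_k(V,\log q)\le r(q)\le C(q)\le(1+k\gamma_k)\,\Psi_k(V,\log q),$$
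where $1+k\gamma_k=O(k^3\log2k)$. Also, $C^*(q)\le(k+1)\,r(q)$.
\end{theorem}

\begin{proof}
Sum Theorem~\ref{isoper-th} over the reducers of a schema. Equations~\ref{schema-eq} and~\ref{price-eq} give $N\Psi_k(V,\log q)\le\sum_R|R|$. The remaining claims follow from Theorems~\ref{cover-th} and~\ref{frac-th}.
\end{proof}

For equal extents, the lower bound is $\binom nk/\binom{\log_dq}{k}$, the bound of \cite{ASUU15}.

\begin{example}
Example~5.1 of \cite{ASUU15} finds 26 handles for $k=2$ and $q=2^{13}$, with four dimensions of each of the weights 3, 4, and 6. When the extents are exactly 8, 16, and 64, every schema has replication rate at least
$$\frac1{13}\Bigl(12\cdot\frac{49}{10}+16\cdot\frac{48}{9}+24\cdot\frac{46}{7}\Bigr)>23.2.$$
The bound can also be exact. With dimensions $A,B,C,D$ of extents $d^2,d,d,d$, and with $k=2$ and $q=d^3$, it equals 4. The handles $AB$, $AC$, $AD$, and $BCD$ attain it.
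\end{example}

The gap between $r(q)$ and $C(q)$ must be allowed to grow with $k$, even when the extents are equal and $q$ is the size of a subcube.

\begin{example}
\label{slab-ex}
Take a binary cube with $n$ odd and much larger than $k^2$, and let $q=2^{n-1}$. Every handle omits a dimension, so any $k$ handles leave some $k$-set uncovered, and $C(q)\ge k+1$. Now classify points by their number of 1's. Use three reducers, for the points where this number is below $n/2$, above $n/2$, and within $k$ of $n/2$. Every marginal of order at most $k$ lies in one of them, so $r(q)\le1+O(k/\sqrt n)$.
\end{example}

\section{Arbitrary Workloads: The Fractional Loss Is Polynomial}
\label{poly-sect}

For an arbitrary workload we have no formula with which to compare. Instead, we replace each reducer by a random handle that does a comparable share of the work for all sets $S$ at once.

\subsection{From Reducers to Random Handles}
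\label{random-subsect}

For nonempty $R$, write $a_S(R)=|R_S|/|R|$. Suppose we pick a reducer of an optimal schema with probability proportional to its size. Equation~\ref{schema-eq} says that
\begin{equation}
\label{mean-eq}
\mathbb E\,[a_S(R)]\ge1/r(q)\qquad\text{for each }S\in\F.
\end{equation}
Also, if a random set $T$ satisfies $\Pr[S\subseteq T,\ d_T\le q']\ge\alpha$ for each $S\in\F$, then dividing its probabilities by $\alpha$ shows that $C^*(q')\le1/\alpha$.

Here is how we obtain $T$ from $R$. We generate a uniformly random point $x\in R$ one coordinate at a time. At step $i$, let $p_j$ be the conditional probability that $x_i=j$, given $x_1,\ldots,x_{i-1}$.
\begin{enumerate}
\item Choose $j$ with probability $p_j$, and set $x_i=j$.
\item Choose $l$ uniformly from the other $d_i-1$ values.
\item Put $i$ in $T$ with probability $\theta_{jl}=2p_jp_l/(p_j^2+p_l^2)$.
\end{enumerate}

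\begin{example}
If $R$ is a $U$-marginal, then $\theta_{jl}=1$ for $i\in U$ and $\theta_{jl}=0$ for $i\notin U$. So the process returns $T=U$.
\end{example}

\subsection{An Inequality for Two Coins}

We write $D(\cdot\,\|\,\cdot)$ for relative entropy, with natural logarithms. When the arguments are numbers, they stand for coins with those probabilities. Differentiating in the second argument shows that
\begin{equation}
\label{kl-eq}
D(a\|b)=\int_a^b\frac{v-a}{v(1-v)}\,dv,\qquad
K(\eta,\epsilon):=D\Bigl(\frac{1+\eta}2\,\Big\|\,\frac{1+\epsilon}2\Bigr)=\int_\eta^\epsilon\frac{u-\eta}{1-u^2}\,du.
\end{equation}

\begin{lemma}
\label{coin-lemma}
Let $|\epsilon|<1$ and $|\eta|\le1$, and put
$$\theta=\frac{1-\epsilon^2}{1+\epsilon^2},\qquad\theta'=\min\Bigl\{1,\frac{1-\epsilon\eta}{1+\epsilon\eta}\Bigr\}.$$
Then $D(\theta'\|\theta)\le4K(\eta,\epsilon)$.
\end{lemma}

\begin{proof}
The case $\epsilon=0$ is trivial, and by changing both signs we may assume $\epsilon>0$. If $\eta<0$, replacing $\eta$ by 0 leaves $\theta'$ unchanged and lowers $K$. So assume $\eta\ge0$.

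Let $v(u)=2\epsilon u/(1+\epsilon u)$, so that $1-\theta'=v(\eta)$ and $1-\theta=v(\epsilon)$. We have
$$\frac{dv}{v(1-v)}=\frac{du}{u(1-\epsilon u)},\qquad v(u)-v(\eta)=\frac{2\epsilon(u-\eta)}{(1+\epsilon u)(1+\epsilon\eta)}.$$
Substituting in Equation~\ref{kl-eq} gives
$$D(\theta'\|\theta)=\int_\eta^\epsilon\frac{2\epsilon(u-\eta)}{(1+\epsilon\eta)\,u\,(1-\epsilon^2u^2)}\,du\le\int_\eta^\epsilon\frac{2\epsilon}{u}\cdot\frac{u-\eta}{1-u^2}\,du.$$
The inequality holds for either order of the limits, because $u-\eta$ has the sign of $\epsilon-\eta$ on the interval.

If $\eta\ge\epsilon$, then $2\epsilon/u\le2$ on the interval, and the last integral is at most $2K(\eta,\epsilon)$. If $\eta<\epsilon$, let $g(u)=\max\{0,1-\eta/u\}/(1-u^2)$. This function is nondecreasing on $(0,\epsilon]$, so
$$\int_0^\epsilon(2u-\epsilon)\,g(u)\,du=\int_0^\epsilon(2u-\epsilon)\bigl(g(u)-g(\epsilon/2)\bigr)\,du\ge0.$$
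Hence $D(\theta'\|\theta)\le2\epsilon\int_0^\epsilon g(u)\,du\le4\int_0^\epsilon u\,g(u)\,du=4K(\eta,\epsilon)$.
\end{proof}

\subsection{Analysis of the Process}

We need $T$ to contain $S$ and to be small at the same time. We construct a second process, depending on $S$, in which both are likely. We then show that it is close to the first in relative entropy.

\begin{theorem}
\label{poly-th}
For every nonempty set $R$ of points, the random set $T$ of Section~\ref{random-subsect} satisfies
$$\Pr\bigl[S\subseteq T,\ d_T\le L|R|\bigr]\ge\bigl(a_S(R)^5/2\bigr)^{L/(L-1)}$$
for all $S\subseteq V$ and all $L>1$.
\end{theorem}

\begin{proof}
Let $a=a_S(R)$, which we may assume is positive. Let $\mu$ be the joint distribution of all choices made by the process. Define $\nu$ by the same three steps, with two changes. First, $x$ is uniform on $R_S$, with conditional probabilities $p'_j$. Second, $i$ is put in $T$ with probability
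$$\theta'_{jl}=\min\Bigl\{1,\ \frac{p'_jp_l+p'_lp_j}{p'_jp_j+p'_lp_l}\Bigr\}.$$
Here the $p_j$ are still computed from $R$ and the current prefix of $x$. Since $R_S\subseteq R$, $p'_j>0$ implies $p_j>0$. So the denominator is positive for every pair that can be chosen; for other pairs set $\theta'_{jl}=0$. Both $\theta_{jl}$ and $\theta'_{jl}$ are symmetric in $j$ and $l$. We establish three facts about $\nu$.

\smallskip
\noindent Fact 1: $S\subseteq T$ always. If $i\in S$, membership in $R_S$ does not depend on coordinate $i$. So $p'$ is uniform at step $i$, and $\theta'_{jl}=1$.

\smallskip
\noindent Fact 2: $\mathbb E_\nu[d_T]\le|R|$. The product of the numbers $p_{x_i}$ over all steps is $1/|R|$. Hence $d_T/|R|$ is a product with one factor per step, namely $d_ip_{x_i}$ if $i\in T$ and $p_{x_i}$ otherwise. Given the earlier steps, the expectation of this factor is
\begin{align*}
\sum_jp'_jp_j\Bigl(1+\sum_{l\ne j}\theta'_{jl}\Bigr)
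&=\sum_jp'_jp_j+\sum_{j<l}(p'_jp_j+p'_lp_l)\,\theta'_{jl}\\
&\le\sum_jp'_jp_j+\sum_{j<l}(p'_jp_l+p'_lp_j)=1.
\end{align*}

\smallskip
\noindent Fact 3: $D(\nu\|\mu)\le5\ln(1/a)$. By the chain rule for relative entropy, step $i$ contributes, given the earlier steps,
$$D(p'\|p)+\mathbb E_\nu\bigl[D(\theta'_{jl}\|\theta_{jl})\bigr].$$
Consider an unordered pair $\{j,l\}$ that $\nu$ can choose, and put
$$\epsilon=\frac{p_j-p_l}{p_j+p_l},\qquad\eta=\frac{p'_j-p'_l}{p'_j+p'_l}.$$
Given this pair, $x_i=j$ has probability $(1+\epsilon)/2$ under $\mu$ and $(1+\eta)/2$ under $\nu$. The two distributions of the ordered pair have relative entropy $D(p'\|p)$. Revealing the unordered pair first, the chain rule gives $\mathbb E_\nu[K(\eta,\epsilon)]\le D(p'\|p)$.

If $|\epsilon|<1$, then $\theta_{jl}$ and $\theta'_{jl}$ are the numbers in Lemma~\ref{coin-lemma}. If $|\epsilon|=1$, then $\eta=\epsilon$ and $\theta_{jl}=\theta'_{jl}=0$. In either case $D(\theta'_{jl}\|\theta_{jl})\le4K(\eta,\epsilon)$, so step $i$ contributes at most $5D(p'\|p)$. The expected sum of $D(p'\|p)$ over all steps is the relative entropy of the uniform distribution on $R_S$ from that on $R$. This is $\ln(1/a)$, which proves Fact~3.

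\smallskip
Now let $E$ be the event in the theorem. Facts 1 and 2 and Markov's inequality give $\nu(E)\ge1-1/L$. Recording only whether $E$ occurs cannot increase relative entropy, so
$$5\ln\frac1a\ge D\bigl(\nu(E)\,\|\,\mu(E)\bigr)\ge\Bigl(1-\frac1L\Bigr)\ln\frac1{\mu(E)}-\ln2.$$
Solving for $\mu(E)$ proves the theorem.
\end{proof}

\begin{corollary}
\label{poly-corr}
For every cube, every workload $\F$, and every feasible $q$,
$$C^*(6q)\le3\,r(q)^6\qquad\text{and}\qquad C(6q)\le3\,(1+\ln|\F|)\,r(q)^6.$$
\end{corollary}

\begin{proof}
Pick $R$ as for Equation~\ref{mean-eq}, and then pick $T$. Take $L=6$, and note that $2^{6/5}<3$. For $S\in\F$, convexity gives
$$\Pr[S\subseteq T,\ d_T\le6q]\ge\tfrac13\,\mathbb E\,[a_S(R)^6]\ge\tfrac13\,r(q)^{-6}.$$
This proves the first bound, and Equation~\ref{greedy-eq} gives the second.
\end{proof}

\noindent{\bf Aside}: No function of $r(q)$ alone bounds $C(6q)$. Take the product of three copies of the cube of Example~\ref{slab-ex}, with the products of their reducers. For the full workload of order $k$ and $q=N/8$, we get $r(q)\le1+O(k/\sqrt n)$. But $6q<N$, so $C(6q)\ge k+1$.

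\section{Arbitrary Workloads: When the Fractional Loss Is Linear}
\label{linear-sect}

A second way to choose $T$ gives a bound that is linear in $a_S(R)$, at the cost of the factor $\kappa_S$. It is a variant of the spectral sample of a Boolean function \cite{OD14}, in which the value 0 of each dimension is treated specially.

\subsection{Compressing a Reducer}

A {\em down-set} is a set of points that is closed under lowering coordinates. We begin with a standard compression argument.

\begin{lemma}
\label{down-lemma}
For every set $R$ of points there is a down-set $R'$ with $|R'|=|R|$ and $|R'_S|\ge|R_S|$ for all $S$.
\end{lemma}

\begin{proof}
To compress in dimension $i$, replace the points of $R$ on each line in that dimension by the same number of lowest points of the line. If $i\in S$, every $S$-marginal in $R$ survives. If $i\notin S$, consider $d_i$ parallel $S$-marginals that differ only in coordinate $i$. If $b$ of them lie in $R$, then each line in dimension $i$ through them has at least $b$ points of $R$. So the lowest $b$ of them lie in the compressed set. A compression that changes $R$ lowers the sum of all coordinates of its points, so repeated compression ends in a down-set.
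\end{proof}

\subsection{An Uncertainty Inequality}

Consider real functions on the cube, with $\langle f,g\rangle=\sum_xf(x)g(x)$. Define $(P_if)(x)$ to be 0 if $x_i=0$. Otherwise let it be the average of $f$ over the $d_i-1$ nonzero values of coordinate $i$, with the other coordinates as in $x$. The $P_i$ are commuting orthogonal projections. Hence the operators
$$\Pi_T=\prod_{i\in T}P_i\prod_{i\notin T}(I-P_i),\qquad T\subseteq V,$$
are mutually orthogonal projections whose sum is the identity. The next lemma says that a monotone function of small support has little weight on large sets $T$.

\begin{lemma}
\label{uncertainty-lemma}
If $f\ge0$ is nonincreasing in each coordinate, then
$\sum_Td_T\|\Pi_Tf\|^2\le\bigl(\sum_xf(x)\bigr)^2$.
\end{lemma}

\begin{proof}
We have
$$\sum_Td_T\Pi_T=\prod_i\bigl(I+(d_i-1)P_i\bigr)=\sum_{U\subseteq V}\prod_{i\in U}(d_i-1)P_i.$$
So the left side of the lemma is the sum of $f(x)f(y)$ over the triples $(U,x,y)$ in which $x$ and $y$ agree outside $U$ and both are nonzero in every dimension of $U$. Let $y'$ be $y$ with its coordinates outside $U$ set to 0. Then $f(y)\le f(y')$. The pair $(x,y')$ determines the triple, since $U$ is the set of nonzero coordinates of $y'$. Therefore the sum is at most $\sum_{x,y'}f(x)f(y')$.
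\end{proof}

\subsection{The Linear Bound}

\begin{theorem}
\label{linear-th}
For every nonempty set $R$ of points, there is a random set $T\subseteq V$ such that
$$\Pr\bigl[S\subseteq T,\ d_T\le L|R|\bigr]\ge\Bigl(1-\frac1L\Bigr)^2\frac{a_S(R)}{\kappa_S}$$
for all $S\subseteq V$ and all $L>1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{down-lemma}, we may assume $R$ is a down-set. Let $f$ be its indicator function, and choose $T$ with probability $\|\Pi_Tf\|^2/|R|$.

Fix $S$. Let $b=|R_S|/d_S$ be the number of $S$-marginals in $R$; we may assume $b>0$. Each point $z$ of the cube on the dimensions $V\setminus S$ names an $S$-marginal. Let $\chi(z)$ be 1 if that marginal lies in $R$, and 0 otherwise. Let $g(z)$ be the average of $f$ over the $d_S/\kappa_S$ points of that marginal that are nonzero in all dimensions of $S$. Both $\chi$ and $g$ are nonnegative and nonincreasing, and
$$\sum_z\chi(z)=\|\chi\|^2=\langle g,\chi\rangle=b,\qquad\sum_zg(z)\le\frac{|R|}{d_S}.$$
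The last inequality holds because omitting the value 0 of a coordinate cannot raise the average of a nonincreasing function.

Write $\Pi'_U$ for the projections on the smaller cube. The function $(\prod_{i\in S}P_i)f$ equals $g$ at the points that are nonzero throughout $S$, and is 0 elsewhere. Thus $\|\Pi_{S\cup U}f\|^2=(d_S/\kappa_S)\|\Pi'_Ug\|^2$ for $U\subseteq V\setminus S$. Let $M=L|R|/d_S$, let $A$ be the sum of the $\Pi'_U$ with $d_U\le M$, and let $B=I-A$. Then
\begin{equation}
\label{prob-eq}
\Pr\bigl[S\subseteq T,\ d_T\le L|R|\bigr]=\frac{d_S}{\kappa_S|R|}\,\|Ag\|^2.
\end{equation}
Lemma~\ref{uncertainty-lemma}, applied on the smaller cube, gives $\|Bg\|\le|R|/(d_S\sqrt M)$ and $\|B\chi\|\le b/\sqrt M$. Hence $\langle Bg,B\chi\rangle\le b/L$, and
$$\|Ag\|\sqrt b\ge\langle Ag,\chi\rangle=\langle g,\chi\rangle-\langle Bg,B\chi\rangle\ge\Bigl(1-\frac1L\Bigr)b.$$
Substituting $\|Ag\|^2\ge(1-1/L)^2\,b$ in Equation~\ref{prob-eq} completes the proof.
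\end{proof}

\begin{corollary}
\label{linear-corr}
For every cube, every workload, every feasible $q$, and every $L>1$,
$$C^*(Lq)\le(1-1/L)^{-2}\,\kappa\,r(q).$$
If all members of the workload have at most $k$ dimensions, then $C^*(q)\le4(k+1)\,\kappa\,r(q)$.
\end{corollary}

\begin{proof}
For the first claim, pick $R$ as for Equation~\ref{mean-eq} and then pick $T$ by Theorem~\ref{linear-th}. For the second, take the fractional cover obtained with $L=2$. For each of its sets $T$ with $d_T>q$, choose $\min\{|T|,k+1\}$ members $i$ of $T$. Replace $T$ by the sets $T-i$, giving each the full value $\lambda_T$. These sets satisfy $d_{T-i}\le q$. A member $S$ of the workload that lies in $T$ is a proper subset of $T$ and has at most $k$ elements, so it lies in one of them.
\end{proof}

For instance, if all orders are at most $k$ and all extents exceed $k$, then $\kappa\le(1+1/k)^k<e$. In that case $C^*(2q)\le4e\,r(q)$, however many dimensions there are.

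\section{Workloads for Which Subcubes Are Far from Optimal}
\label{sep-sect}

The factor $\kappa$ reflects a real saving. Consider many $k^{\mathrm{th}}$-order marginals through the origin. The points with few nonzero coordinates can be shared among them, and when $\kappa$ is large, almost all points of a marginal are of this kind. If the workload is random and sparse, no handle can exploit this sharing. In this section all extents equal $d$.

\subsection{Random Translates of One Reducer}

\begin{lemma}
\label{ball-lemma}
Let $\F$ consist of at most $h$ sets, each of size $k$, and let $0\le t<k$. Let $\beta$ be the fraction of $\{0,\ldots,d-1\}^k$ having more than $t$ nonzero coordinates. Suppose that at most $h\beta d^k$ points of the cube have $t$ or fewer nonzero coordinates. Then $q=2h\beta d^k$ is feasible, and
$$r(q)\le h\beta\bigl(1+2\ln(1/\beta)\bigr).$$
\end{lemma}

\begin{proof}
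Let $R$ be the union, over $S\in\F$, of the $S$-marginals through the origin. At most $h\beta d^k$ of its points have more than $t$ nonzero coordinates, so $d^k\le|R|\le q$.

Select each point $z$ of the cube independently with probability $\pi=d^{-k}\ln(1/\beta)$, which is at most 1 because $\beta\ge d^{-k}$. For each selected $z$, create the reducer $R+z$, with addition modulo $d$. It contains all requested marginals through $z$. A requested marginal contains no selected point with probability $(1-\pi)^{d^k}\le\beta$, and in that case we give it a reducer of its own. The expected replication rate is at most $\pi q+h\beta$, which is the stated bound.
\end{proof}

\subsection{Random Workloads}

\begin{lemma}
\label{sparse-lemma}
Let $k\le m\le n$, $h$, and $j$ be positive integers with $\binom nm\bigl(h(m/n)^k\bigr)^j<1$. Then some workload of at most $h$ sets of size $k$ has $C^*(d^m)\ge h/j$.
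\end{lemma}

\begin{proof}
Draw a list of $h$ independent, uniformly random $k$-sets. A given $m$-set contains $j$ or more entries with probability at most $h^j(m/n)^{kj}$. So for some list, every set of at most $m$ dimensions contains fewer than $j$ entries. Adding the covering constraints of the $h$ entries gives $h\le j\sum_T\lambda_T$ for every fractional cover.
\end{proof}

\subsection{The Separation}

The gap persists even when the handles are allowed size $q^c$.

\begin{theorem}
\label{sep-th}
Let $c\ge1$ be an integer.
\begin{itemize}
\item[(a)] For all $d\ge2$ and $k\ge2$, there are a cube with all extents $d$, a workload of $k$-sets, and a feasible $q$ such that
$$C^*(q^c)\ge\frac{(d/(d-1))^k}{O(ck^3\log ck)}\;r(q),$$
where the implied constant is absolute.
\item[(b)] There is a $\delta>0$, depending only on $c$, such that infinitely many binary cubes have a workload and a feasible $q$ with
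$$C^*(q^c)\ge N^{\delta}\,r(q)\ge r(q)^{1+\delta}.$$
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $n=2^s$ and $m=ck(s+1)$, where $s$ is an integer with $s\ge2+2k\log m$. Such an $s$ exists with $s=O(k\log ck)$, and it ensures that $2m^k\le\sqrt n$. Take $t=k-1$ and $h=2n^{k-1}$, so that $\beta=(1-1/d)^k=1/\kappa$.

The number of points with at most $t$ nonzero coordinates is at most $(d-1)^{k-1}\sum_{i<k}n^i\le h\beta d^k$. So Lemma~\ref{ball-lemma} applies, with
$$q=4n^{k-1}(d-1)^k\le(nd)^k\le d^{k(s+1)}.$$
Since $\ln\kappa\le k$, it gives $r(q)\le h(1+2k)/\kappa$.

On the other hand, $q^c\le d^m$ and $h(m/n)^k=2m^k/n\le n^{-1/2}$. Lemma~\ref{sparse-lemma} with $j=2m$ gives a workload with $C^*(q^c)\ge h/(2m)$. The ratio of the two bounds is $\kappa/(2m(1+2k))$, and $m=O(ck^2\log ck)$.

\smallskip
(b) Fix a power of two $A\ge8$ so large that $(4A)^{3/4}c\log(4A)\le A/2$. For $k$ a multiple of 4, take
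$$n=Ak,\qquad t=3k/4,\qquad h=(4A)^t,\qquad m=ck\log(4A).$$
Note that $k\le m\le n$. We have $\beta\ge2^{-k}$, and Hoeffding's inequality gives $\beta\le e^{-k/8}$. At most $(en/t)^t\le h\le h\beta2^k$ points have $t$ or fewer 1's. So Lemma~\ref{ball-lemma} applies, with $q\le2^{k+1}h\le(4A)^k$, and gives $r(q)\le he^{-k/8}(1+2k)$.

On the other hand, $q^c\le2^m$, and the choice of $A$ gives $h(m/n)^k\le2^{-k}$. Since $\binom nm<2^{Ak}$, Lemma~\ref{sparse-lemma} with $j=A$ gives a workload with $C^*(q^c)\ge h/A$. For large $k$, the ratio of the two bounds is
$$\frac{e^{k/8}}{A(1+2k)}\ge2^{k/8}=N^{1/(8A)}.$$
Take $\delta=1/(8A)$. The last inequality of (b) holds because $r(q)\le|\F|\le2^n=N$.
\end{proof}

As $(d/(d-1))^k=e^{\Theta(k/d)}$, part (a) and Corollary~\ref{linear-corr} locate a threshold. For cubes of common extent $d$, the largest value of $C^*(q)/r(q)$ over all workloads of order $k$ is polynomial in $k$ if and only if $d=\Omega(k/\log k)$. Part (b) shows that the exponent 6 in Corollary~\ref{poly-corr} cannot be replaced by numbers arbitrarily close to 1.

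\section{Conclusions and Open Problems}

For the problem of \cite{ASUU15}, all marginals of one order, Equation~\ref{psi-eq} determines the one-round replication rate for arbitrary extents, up to a factor that depends only on the order. Subcubes are optimal to within that factor. The worst ratio $C(q)/r(q)$ for this problem lies between $k+1$ and $O(k^3\log2k)$, and we do not know its true growth.

For arbitrary workloads, subcubes can lose a power of the size of the cube. However, once they may be six times larger, their fractional cost is at most polynomial in the optimal replication rate. The best exponent is greater than 1 and at most 6, and finding it is open.

All our bounds assume that a marginal's inputs meet at a single reducer and that every point of the cube counts toward the reducer size. They do not address algorithms that combine partial sums over several rounds, or schemas tailored to a particular sparse data set.

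\end{document}
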